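\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\alg}{\textsc{RobustAlg}}
\newcommand{\rfc}{\textsc{RobustFair-$k$-Center}}

\title{A Short Proof of the 3-Approximation for Robust Fair Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In robust fair clustering, every cluster must represent every group proportionally even after an adversary changes a bounded number of group memberships. Duppala, Luque, Dickerson, and Esmaeili proved that their algorithm for the $k$-center objective is a $3$-approximation with fairness violation $2/\sum_h m_h^-$, where $m_h^-$ bounds the number of points that group $h$ can lose. We give a self-contained proof of about one page, for the same algorithm and with the same hypotheses and constants. We merge optimal clusters before accounting for the noise, so that fairness is preserved by plain addition. One fixed-point identity then shows both that at most $k$ centers are opened and that each of them can be given a fair cluster.
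\end{abstract}

\section{Introduction}\label{sec:intro}

Algorithms that divide people into clusters often determine how those people are treated. This has motivated \emph{fair clustering}, in which the share of each demographic group in each cluster must lie in a prescribed interval \citep{chierichetti,bercea,bera}. For example, if a group forms $40\%$ of the data, one may ask that it form between $35\%$ and $45\%$ of every cluster.

Such a guarantee is only as reliable as the recorded memberships, which may be misreported or predicted by a classifier. \citet{duppala} therefore require fairness under every labeling in an \emph{uncertainty set} around the recorded one. Their main theorem says that their algorithm, \alg{}, is a $3$-approximation for the resulting $k$-center problem, with a fairness violation that shrinks as the noise budget grows.

This paper gives a simpler proof of that theorem. The algorithm is unchanged and the tools are standard. The saving comes mainly from the order of the argument. The original proof first rewrites robust fairness as linear constraints with noise terms, and then carries those terms through a reassignment of the optimal clusters. We reassign first, while the constraints are still homogeneous, and apply the adversary only to the resulting clusters.

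\paragraph{Outline and Contributions:} Section~\ref{sec:related} credits the earlier ideas that we use. Section~\ref{sec:prelims} fixes notation and explains which parts of the previous proof become unnecessary. Section~\ref{sec:model} recalls the noise model. Section~\ref{sec:analysis} describes the algorithm and states three lemmas and the theorem. Their complete proofs are in Appendices~\ref{app:proofs} and~\ref{app:flow}. The only outside result they use is that a rational linear program can be tested for feasibility, and solved, in polynomial time \citep{khachiyan}.

\section{Additional Related Work}\label{sec:related}

When memberships are known, \citet{bercea} and \citet{bera} obtain constant-factor approximations with a small additive violation. Both move each cluster of a fair solution to the chosen center nearest to its own center (Lemma~7 and Lemma~4 of the respective arXiv versions), and we borrow this map. Choosing well-separated centers for a guessed radius goes back to \citet{hochbaum}, and \citet{aggarwal} use it for clusters with a minimum size. \citet{ahmadian} combine separation with nearest-center rerouting for upper bounds on proportions. As \citet{funk} explain, separation there ensures that every chosen center receives some fractional mass. Our fixed-point identity is an integral form of that observation. Constraints that survive unions of clusters are known as \emph{mergeable} \citep[see, e.g.,][]{drexler}.

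The flow rounding, and the additive error estimate that goes with it, come from \citet{bercea} and \citet{ahmadian}. We justify the rounding by the classical cycle-canceling argument \citep[see, e.g.,][]{kang}. These results on proportional fairness do not directly give the robust theorem, since their constraints contain no noise terms.

Other models of uncertain membership are studied by \citet{esmaeili}, who guarantee fairness in expectation, and by \citet{chhabra}, who study attacks and defenses empirically. For the theorem considered here, the only earlier proof we know is that of \citet{duppala}.

\section{Preliminaries and the Previous Proof}\label{sec:prelims}

\subsection{Preliminaries}

Let $(\cP,d)$ be a metric space with $n$ points. A solution is a set $S\subseteq\cP$ of at most $k$ centers with an assignment $\phi:\cP\to S$. Its cost is $\max_{j\in\cP}d(j,\phi(j))$, and its clusters are the sets $C_i=\phi^{-1}(i)$ for $i\in S$. A coloring $\chi:\cP\to\cH$ records the group, or color, of each point, and $\cP_h=\chi^{-1}(h)$. Each color has proportion bounds $0<l_h\le u_h<1$. For statements about running time, the input is rational.

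\subsection{The Previous Proof}

\citet{duppala} reach the theorem through eight auxiliary statements. Two establish an equivalence between robust fairness and a system of linear constraints. Four lead to the feasibility of a linear program: an inequality for ratios of sums, a reassignment lemma, a claim about merged clusters, and the feasibility lemma itself. The last two treat the rounding and its violation. We simplify each of these three parts.

\begin{enumerate}
\item We need only one direction of the equivalence. Two recolorings prove it, with no preliminary statement on the composition of clusters.
\item The original reassignment distinguishes optimal clusters that contain a chosen center from those that do not. It is accompanied by a packing argument and by two chains of ratio estimates with noise terms. Our reassignment has no cases, and one identity bounds the number of centers and rules out empty clusters. The ratio inequality and the claim about merged clusters are no longer needed.
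\item The original violation bound estimates quotients whose numerators and denominators are both rounded. We count points, read the minimum cluster size from the integral solution, and divide once at the end.
\end{enumerate}

\section{The Noise Model and Problem Statement}\label{sec:model}

The model is that of \citet{duppala}. Color $h$ may gain at most $m_h^+$ points and lose at most $m_h^-$ points. These parameters are nonnegative integers satisfying
\begin{equation}\label{eq:consistent}
m_h^+\le\sum_{g\ne h}m_g^-
\qquad\text{and}\qquad
m_h^-\le\sum_{g\ne h}m_g^+
\qquad\text{for all }h\in\cH.
\end{equation}
We write $M=\sum_{h\in\cH}m_h^-$. The \emph{uncertainty set} $\cU$ consists of the colorings $\hat\chi$ whose color classes $\hat\cP_h=\hat\chi^{-1}(h)$ satisfy
\begin{equation}\label{eq:U}
|\cP_h\setminus\hat\cP_h|\le m_h^-
\qquad\text{and}\qquad
|\hat\cP_h\setminus\cP_h|\le m_h^+
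\qquad\text{for all }h\in\cH.
\end{equation}
A set $C\subseteq\cP$ is \emph{robust fair} if
\begin{equation}\label{eq:fair}
l_h|C|\le|C\cap\hat\cP_h|\le u_h|C|
\qquad\text{for all }\hat\chi\in\cU,\ h\in\cH.
\end{equation}
A disjoint union of robust fair sets is robust fair: fix $\hat\chi$ and $h$, and add the inequalities.

The \rfc{} problem asks for a cheapest solution whose clusters are all robust fair. We assume that the instance is feasible and fix an optimal solution $(S^*,\phi^*)$ of cost $R^*$. A solution has \emph{fairness violation} $\lambda$ if
\[
l_h-\lambda\le\frac{|C_i\cap\hat\cP_h|}{|C_i|}\le u_h+\lambda
\qquad\text{for all }i\in S,\ \hat\chi\in\cU,\ h\in\cH.
\]

\section{Algorithm and Theoretical Analysis}\label{sec:analysis}

We begin with the adversary. It can spend the whole budget of a color inside any one nonempty robust fair set, so such a set must have room to spare under the recorded coloring.

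\begin{restatable}{lemma}{lemslack}\label{lem:slack}
If $C$ is nonempty and robust fair, then for every $h\in\cH$,
\[
l_h|C|+m_h^-\ \le\ |C\cap\cP_h|\ \le\ u_h|C|-m_h^+.
\]
\end{restatable}

\subsection{The Algorithm: \alg{}}

We now recall the algorithm of \citet{duppala}. Given a radius $R$, its subroutine \textsc{GetCenters} repeatedly selects any remaining point and deletes all points within distance $2R$ of it, until none remain. Thus the selected set $S$ has two properties:
\begin{itemize}
\item \emph{Covering:} every point of $\cP$ is within distance $2R$ of $S$.
\item \emph{Separation:} distinct points of $S$ are more than $2R$ apart.
\end{itemize}

The linear program $\LP(S,R)$ has a variable $x_{i,j}\ge0$ for each $i\in S$ and $j\in\cP$. Write $a_{i,h}=\sum_{j\in\cP_h}x_{i,j}$ and $c_i=\sum_{j\in\cP}x_{i,j}$. The constraints are
\begin{align}
&\textstyle\sum_{i\in S}x_{i,j}=1 &&\text{for all }j\in\cP,\label{lp:assign}\\
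&x_{i,j}=0 &&\text{whenever }d(i,j)>3R,\label{lp:radius}\\
&l_hc_i+m_h^-\le a_{i,h}\le u_hc_i-m_h^+ &&\text{for all }i\in S,\ h\in\cH.\label{lp:fair}
\end{align}
Say that $R$ is \emph{accepted} if the set $S$ returned by \textsc{GetCenters} has at most $k$ points and $\LP(S,R)$ is feasible.

The idea of the next lemma is to send each point to its optimal center, and from there to the nearest point of $S$. By separation, this map fixes every point of $S$.

\begin{restatable}{lemma}{lemaccept}\label{lem:accept}
Every $R\ge R^*$ is accepted, whatever choices \textsc{GetCenters} makes.
\end{restatable}

A fractional solution is turned into an assignment by \textsc{MaxFlow} rounding. Appendix~\ref{app:flow} describes this step and proves its known guarantee.

\begin{restatable}{lemma}{lemround}\label{lem:round}
Given a solution $x$ of $\LP(S,R)$, \textsc{MaxFlow} rounding finds in polynomial time an assignment $\phi:\cP\to S$ such that, for all $j\in\cP$, $i\in S$ and $h\in\cH$,
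\[
x_{\phi(j),j}>0,\qquad
\lfloor a_{i,h}\rfloor\le|C_i\cap\cP_h|\le\lceil a_{i,h}\rceil,\qquad
\lfloor c_i\rfloor\le|C_i|\le\lceil c_i\rceil.
\]
\end{restatable}

The full algorithm \alg{} has two steps.
\begin{enumerate}
\item Run binary search on the sorted list of distinct values $d(p,q)$, $p,q\in\cP$. It ends at an accepted value $R$ that is first in the list or directly follows a rejected value.
\item Take the centers $S$ and the solution $x$ found for this $R$, round $x$ to $\phi$, and return $(S,\phi)$.
\end{enumerate}
The search is well defined because the last value in the list is accepted, by Lemma~\ref{lem:accept}. Acceptance need not be monotone below $R^*$. We can now state the main theorem of \citet{duppala}.

\begin{restatable}{theorem}{thmmain}\label{thm:main}
On every feasible instance of \rfc{}, \alg{} returns in polynomial time a solution with at most $k$ centers, cost at most $3R^*$, and fairness violation $2/M$, where $M=\sum_{h\in\cH}m_h^-$. (For $M=0$ the violation bound is vacuous.)
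\end{restatable}

The reason for the bound $2/M$ is that rounding disturbs each constraint by fewer than two points, while every cluster keeps at least $M$ points.

\subsection{Why Vanilla Centers Do Not Suffice}

Our proof uses separation exactly once, to show that the points of $S$ are fixed. With centers from an arbitrary $k$-center algorithm, the same map still produces robust fair sets, but some of them may be empty. Lemma~\ref{lem:slack} does not cover the empty set, which violates \eqref{lp:fair} when $M>0$. This accounts for the example of \citet{duppala} in which such centers make the linear program infeasible at every radius.

\appendix

\section{Omitted Proofs}\label{app:proofs}

\lemslack*
\begin{proof}
Let $q=\min\{m_h^-,|C\cap\cP_h|\}$. By \eqref{eq:consistent}, we can move $q$ points of $C\cap\cP_h$ to other colors, giving each $g\ne h$ at most $m_g^+$ of them. The resulting coloring lies in $\cU$, so
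\[
|C\cap\cP_h|-q\ge l_h|C|>0.
\]
This forces $q=m_h^-$ and proves the left inequality for every color.

In particular, $C$ has at least $m_g^-$ points of each color $g$. Starting again from $\chi$, by \eqref{eq:consistent} we can therefore give color $h$ to $m_h^+$ points of $C\setminus\cP_h$, taking at most $m_g^-$ from each $g\ne h$. This coloring also lies in $\cU$, so $|C\cap\cP_h|+m_h^+\le u_h|C|$.
\end{proof}

\lemaccept*
\begin{proof}
Let $\pi:S^*\to S$ send each optimal center to a nearest point of $S$, and put $\psi=\pi\circ\phi^*$. For every $j\in\cP$, the triangle inequality gives
\[
d(j,\psi(j))\le R+d(\phi^*(j),S).
\]
The last term is at most $2R$ by covering, so $d(j,\psi(j))\le3R$. If $j\in S$, that term is at most $d(\phi^*(j),j)\le R$, so $d(j,\psi(j))\le2R$, and separation gives
\[
\psi(j)=j\qquad\text{for all }j\in S.
\]
Hence $\pi$ is onto, so $|S|\le k$, and each $\psi^{-1}(i)$ is nonempty. Each $\psi^{-1}(i)$ is also a disjoint union of optimal clusters, and is therefore robust fair. Set $x_{i,j}=1$ if $\psi(j)=i$, and $x_{i,j}=0$ otherwise. Then $x$ satisfies \eqref{lp:assign} and \eqref{lp:radius}, and \eqref{lp:fair} is Lemma~\ref{lem:slack} for $C=\psi^{-1}(i)$.
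\end{proof}

\thmmain*
\begin{proof}
The value $R^*$ is in the searched list, and every rejected value is smaller than $R^*$ by Lemma~\ref{lem:accept}. So the search ends at an accepted $R\le R^*$, after solving $O(\log n)$ linear programs of polynomial size. Thus $|S|\le k$, and the cost is at most $3R^*$ by Lemma~\ref{lem:round} and \eqref{lp:radius}.

Fix $i\in S$, $h\in\cH$ and $\hat\chi\in\cU$. Applying in turn \eqref{eq:U}, Lemma~\ref{lem:round}, \eqref{lp:fair}, and Lemma~\ref{lem:round} again with $0<l_h\le u_h<1$, we get
\begin{align*}
|C_i\cap\hat\cP_h|&\le|C_i\cap\cP_h|+m_h^+\le a_{i,h}+m_h^++1\le u_hc_i+1<u_h|C_i|+2,\\
|C_i\cap\hat\cP_h|&\ge|C_i\cap\cP_h|-m_h^-\ge a_{i,h}-m_h^--1\ge l_hc_i-1>l_h|C_i|-2.
\end{align*}
Since $a_{i,h}\ge m_h^-$ by \eqref{lp:fair} and $m_h^-$ is an integer, we also have $|C_i\cap\cP_h|\ge\lfloor a_{i,h}\rfloor\ge m_h^-$. Summing over $h$ gives $|C_i|\ge M$. For $M>0$, dividing the two displayed lines by $|C_i|$ gives violation $2/M$.
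\end{proof}

\section{\textsc{MaxFlow} Rounding}\label{app:flow}

The rounding network has a source $s$, a sink $t$, and separate vertices for the points $j\in\cP$, the pairs $(i,h)\in S\times\cH$, and the centers $i\in S$. For each $x_{i,j}>0$, it contains the arcs of the path
\[
s\to j\to(i,\chi(j))\to i\to t.
\]
The first two arcs have capacity $1$. The flow on $(i,h)\to i$ must lie between $\lfloor a_{i,h}\rfloor$ and $\lceil a_{i,h}\rceil$, and the flow on $i\to t$ between $\lfloor c_i\rfloor$ and $\lceil c_i\rceil$. \textsc{MaxFlow} rounding takes any integral flow of value $n$ within these bounds, and lets $\phi(j)$ be the center to which $j$ sends its unit.

\lemround*
\begin{proof}
Any such integral flow carries $|C_i\cap\cP_h|$ on $(i,h)\to i$ and $|C_i|$ on $i\to t$, and it sends $j$ to $i$ only if $x_{i,j}>0$. It remains to find one.

Sending $x_{i,j}$ along each displayed path gives a flow of value $n$ within the bounds. The net flow at every vertex is an integer, so no vertex meets exactly one arc with non-integral flow. Hence the non-integral arcs, if there are any, contain a cycle when directions are ignored. Push flow around this cycle, increasing it on forward arcs and decreasing it on backward arcs, until one of them first becomes integral. This preserves all net flows, respects the integer bounds, and leaves integral arcs untouched. After at most one push per arc, the flow is integral.
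\end{proof}

\end{document}
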